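# HOW MUCH EVIDENCE DO A FAIR COIN AND A MEAN PREDICTOR GIVE UP?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many trials can an experimenter save by going beyond fair randomization and ordinary mean adjustment? We consider sequential tests that an average effect exceeds a threshold $\delta\in(-1,1)$. Trials are i.i.d., histories take finitely many values, responses lie in $[0,1]$, and error is controlled over all such laws. For $\delta\ge0$, a fair coin with the exact common-mean predictor and the best constant stake collects at least half the evidence rate of any adaptive design combined with any valid test. At $\delta=0$, optimizing assignment and optimizing adjustment can each gain a factor approaching two, yet the gains do not multiply. The sharp worst-case ratio is $\max\{2,(2+\delta)/(1+\delta)\}$, and it is $(2+\delta)/(1+\delta)$ when the coin must stay fair. We also solve the benchmark: the optimal design assigns each arm in proportion to a conditional geometric mean, and a learner attains its rate. For noiseless responses with a constant effect, this design meets the validation floor of Anonymous (2026). In one of their conditions it needs 390 trials, where their fair-coin oracle averages 498. The sharp comparison extends to linear contrasts of several stimulation conditions.

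## 1 INTRODUCTION

A standard intervention experiment flips a fair coin and subtracts a prediction of the background response. This rule needs only conditional means. A more ambitious experimenter could model the full response distribution, tune the adjustment to it, and adapt the stimulation probability to each recorded state. How much can that effort return?

Anonymous (2026) provide the framework for this question. They identify the best evidence rate for a given randomization and show that variance-minimizing adjustment can fall short of it, because rare opposing responses limit the valid stake. A numerical search in a binary family at $\delta=0.05$ gives a largest gain of about 1.209. They also show that no bound holds uniformly over thresholds. Two matters remain unsettled: the largest gain at a given threshold over general response laws, and the further gain from choosing the randomization.

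Our main result settles both with sharp constants. At $\delta=0$, a better adjustment can be worth a factor approaching two, and so can a better design. Multiplying these worst cases suggests a factor of four. The correct joint factor is two. It holds against every adaptive design and every valid test, whatever the number of histories and the shape of the bounded noise. For nonnegative thresholds, no assignment probabilities fixed from the conditional means can guarantee more.

The comparison requires the frontier over all designs, which has a simple form. The fair-coin rate involves the geometric mean of two certainty equivalents, and the optimal rate replaces it by their arithmetic mean. One null law limits every design to this rate. The formula shows exactly when the validation floor can be reached and gives a closed form in the binary family.

## 2 Related work

**Adjustment in sequential evidence.** Control variates and their truncation are established tools for betting tests (Karampatziakis et al., 2021; Waudby-Smith et al., 2024). Xu et al. (2024) use log growth to choose predictors and labeling probabilities. The closest work is Anonymous (2026), whose factors we reparametrize and whose fair-coin rate, floor, and binary family we use. Wang (2026) derives a related exponent for logged policies and compares it with bets using the variance-minimizing control variate. We know of no earlier sharp bound on such a comparison over all bounded laws.

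**Choosing assignment probabilities.** Variance criteria lead to Neyman allocation (Neyman, 1934; Hahn et al., 2011; Cook et al., 2024). Information criteria lead to max–min allocation problems (Chernoff, 1959; Agrawal et al., 2020; Degenne & Serré, 2026), including versions with subpopulations (Russac et al., 2021). Proposition 1 solves an instance of this established problem. Losing a factor of two by sampling two arms equally is familiar (Kaufmann et al., 2016); the new point is that the same factor also pays for using only the mean. Our noiseless allocation is a form of zero-variance importance sampling (Kahn & Marshall, 1953), an idea also used in sequential auditing (Shekhar et al., 2023).

**Inequalities between means.** Variance bounds on the arithmetic–geometric mean gap go back to Cartwright & Field (1978). We need a comparison of that gap before and after a shift. Its proof uses the classical lower bound on the slope of a reciprocal Cauchy transform, and we apply it with the variance bound of Bhatia & Davis (2000).

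## 3 Designs, evidence rates, and the price of a simple rule

Trials $(H,U(0),U(1))$ are i.i.d. with $U(j)\in[0,1]$. The history $H$ takes finitely many values $x$, with probabilities $\pi_x>0$. We work within one state group and count its trials. Write

$$\mu_j(x)=\mathbb E[U(j)\mid H=x],\quad \tau=\mu_1-\mu_0,\quad c=(\mu_1+\mu_0)/2,\quad T=\mathbb E\,\tau(H).$$

The law $P$ has margin $\Delta=T-\delta>0$. Exchanging the arms and replacing $\delta$ by $-\delta$ covers the other direction.

A *procedure* sees the current history, chooses $A\in\{0,1\}$ by any randomized rule based on the data so far, and observes $U=U(A)$. Every revealed history counts as a trial. At a stopping time $N$ it may answer "$T>\delta$". It is *valid at level $a$* if it answers with probability at most $a$ under every bounded law with $T\le\delta$. These null laws may have different history frequencies.

### 3.1 The best design assigns by geometric means

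Put $Y_1=U(1)$, $Y_0=1-U(0)$, and $d=1+\delta$, so that $T-\delta=\mathbb E(Y_0+Y_1)-d$. A stake $\lambda$ and offsets $\beta$ are *feasible* if

$$\lambda\ge0,\qquad \beta_{xj}\ge0,\qquad \beta_{x0}+\beta_{x1}+\lambda d=1\quad\text{for every }x. \tag{1}$$

If arm $j$ is assigned with probability $e_{xj}$ in history $x$, define

$$f=\frac{\beta_{HA}+\lambda Y_A}{e_{HA}}. \tag{2}$$

Every law gives $\mathbb Ef\le1+\lambda(T-\delta)$, even when some arms are never assigned. By Ville's inequality, answering when the product of these factors reaches $1/a$ is valid at level $a$.

For bounded $X\ge0$, let $\mathrm{GM}(X)=\exp\mathbb E\log X$, with $\exp(-\infty)=0$. Let $G_{xj}$ be the geometric mean of $\beta_{xj}+\lambda Y_j$ given $H=x$. Expected log growth is

$$J(\lambda,\beta,e)=\sum_x\pi_x\sum_je_{xj}\log\frac{G_{xj}}{e_{xj}},$$

where terms with $e_{xj}=0$ vanish. By Jensen's inequality, the best probabilities satisfy $e_{xj}\propto G_{xj}$. Maximizing over (1), with a fair coin and with the best coin, gives

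$$I_H=\max_{\lambda,\beta}\sum_x\pi_x\log\left(2\sqrt{G_{x0}G_{x1}}\right),\qquad I^*=\max_{\lambda,\beta}\sum_x\pi_x\log(G_{x0}+G_{x1}). \tag{3}$$

The first program is the frontier of Anonymous (2026); their coefficient $b_x$ equals $2\beta_{x1}-1+\lambda\delta$. The second is the frontier over all designs.

**Proposition 1 (Frontier over all designs)** *Every procedure that is valid at level $a$ and answers under $P$ with probability $p>a$ satisfies*

$$I^*\,\mathbb E_PN\ge \mathrm{kl}(p,a), \tag{4}$$

*where $\mathrm{kl}$ is binary relative entropy. With $\ell=\log(1/a)$, the maximizing design and factor have crossing time $N_\ell$ satisfying $\mathbb E_PN_\ell\le(\ell+u^*)/I^*$, where $u^*$ bounds their log increments from above. A valid procedure that does not know $P$ achieves $N_\ell/\ell\to1/I^*$ almost surely as $\ell\to\infty$.*

The lower bound uses one null law whose divergence from $P$ is at most $I^*$ per trial under any assignment rule. Appendix A.1 constructs it, and Appendix A.2 gives the learner.

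### 3.2 Design gains and adjustment gains do not multiply

The simple rule uses a fair coin and the common-mean factor

$$f^c_\kappa=1+\kappa\{2(2A-1)(U-c(H))-\delta\}.$$

This is nonnegative for all possible responses when $0\le\kappa\le1/(d+\max_x|2c(x)-1|)$. Let $I_c$ be its largest expected log growth over these stakes. Then $I_c\le I_H\le I^*$.

**Proposition 2 (Sharp price of the simple rule)** *Fix $\delta\in(-1,1)$, and let $\lambda^*$ and $\lambda_H$ be maximizing stakes for $I^*$ and $I_H$. Every law with $T>\delta$ satisfies*

$$I^*\le(2-\delta\lambda^*)\,I_c,\qquad I_H\le(1+\lambda_H)\,I_c. \tag{5}$$

*Over all such laws,*

$$\sup\frac{I^*}{I_c}=C_\delta:=\max\left\{2,\frac{2+\delta}{1+\delta}\right\},\qquad \sup\frac{I_H}{I_c}=\frac{2+\delta}{1+\delta}. \tag{6}$$

*Moreover, consider any rule that fixes $e_{xj}$ from $\pi$, $\mu_0$, $\mu_1$, and $\delta$. For every $\epsilon>0$, there is a law at which all valid procedures using these probabilities obey (4) with $I^*$ replaced by $(\frac12+\epsilon)I^*$.*

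For $\delta\ge0$, the simple rule therefore has the best possible worst-case guarantee among designs fixed from the conditional means. At $\delta=0.05$, adjustment alone can gain up to 1.952 over general laws, compared with the numerical value 1.209 in the binary family. Adding every adaptive design raises this limit only to 2.

Two different laws establish sharpness. In the first, a rare history has extreme common activity and restricts the stake. In the second, one arm carries all the noise and deserves nearly all the trials. The first example needs a large optimal stake, whereas the second needs a small one. Equation (5) shows that no intermediate law does worse.

### 3.3 A shift inequality controls every response distribution

The common-mean factor moves the two arms to a shared center. The following inequality bounds the resulting log loss by the arithmetic–geometric mean gap of the original arm.

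**Lemma 1 (Shift inequality)** *Let $X\ge0$ be bounded, with mean $M$ and variance $v>0$. If $s\ge M+v/(2M)$, then*

$$-s\,\mathbb E\log\left(1+\frac{X-M}{s}\right)\le M-\mathrm{GM}(X). \tag{7}$$

The right side remains finite when $X$ has an atom at zero. This allows a comparison with designs that abandon an arm altogether. For any feasible pair with $\lambda>0$, set $\theta=1-\lambda\delta$ and $\kappa=\lambda/(1+\theta)$. Appendix A.3 shows that, separately in every history,

$$\mathbb E[\log f^c_\kappa\mid H=x]\ \ge\ \log\frac{\theta+G_{x0}+G_{x1}}{1+\theta}\ \ge\ \frac{\log(G_{x0}+G_{x1})}{1+\theta}. \tag{8}$$

Averaging gives the first bound in (5). A smaller $\theta$ suffices when the offsets are optimal for a fair coin, which gives the second.

### 3.4 Several stimulation conditions

Now take $k\ge2$ arms and target $T=\sum_j\omega_j\mathbb EU(j)$, with nonzero weights. Set $Y_j=\omega_jU(j)$ for positive weights and $Y_j=|\omega_j|(1-U(j))$ otherwise. Put

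$$b=\max_j|\omega_j|,\qquad d=\delta+\sum_{\omega_j<0}|\omega_j|,\qquad m_j(x)=\mathbb E[Y_j\mid H=x].$$

Define $I^*$ by summing over all arms in (1) and (3). The simple rule assigns uniformly and uses

$$1+\kappa\Big\{k\big(Y_A-m_A(H)\big)+\sum_jm_j(H)-d\Big\},$$

with the best stake that keeps this factor nonnegative for all possible responses. Call its rate $I_c$.

**Proposition 3 (Linear contrasts)** *If $0<d<\sum_j|\omega_j|$, the lower bound and oracle bound of Proposition 1 hold for $k$ arms. Over all laws with $T>\delta$,*

$$\sup I^*/I_c=\max\{k,\ 1+(k-1)b/d\}.$$

For example, the interaction between two stimulation targets has four weights $\pm1$. Its sharp constant is 4 for every $\delta\in[-1,2)$.

## 4 From sharp constants to trial counts

We return to two arms. The stake used in (8) is at most $1/(2+\delta)$, so its factor is at most 4. By Wald's identity, the simple rule with this stake crosses in at most $C_\delta(\ell+\log4)/I^*$ trials on average. Combining this with (4) gives a finite-sample comparison:

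$$\mathbb E_PN_{\rm simple}\le C_\delta\left(1+\frac{\log4}{\ell}\right)\mathbb E_PN.$$

Here $N$ belongs to any valid procedure that answers under $P$ with probability one, including a procedure tailored to $P$.

### 4.1 The validation floor can be attained

**Proposition 4 (Equality in the floor)** *For every law with $T>\delta$,*

$$I^*\le\max_{0\le\lambda\le1/d}\mathbb E\log\{1+\lambda(\tau(H)-\delta)\}\le\log\frac{1+T}{1+\delta}. \tag{9}$$

*The first inequality is an equality exactly when both responses are deterministic given $H$. The second is an equality exactly when $\tau$ is constant.*

The last expression is the floor rate of Anonymous (2026). When both conditions hold, stimulate with probability $\mu_1(H)/(1+T)$ and take $\lambda=1/d$. Every observed factor then equals $(1+T)/(1+\delta)$.

### 4.2 A fair coin is optimal exactly in the full-adjustment regime

The binary family of Anonymous (2026) has independent fair signs $H,R$ and

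$$U(j)=\frac{1+hH+\sigma R+(2j-1)T}{2},\qquad h>0,\quad\sigma\ge0,\quad h+\sigma+|T|<1.$$

Write $L=d+h$, $C=L+\Delta$, $D=L-\Delta$, and $\bar C=d+\Delta-h$. Put $w=\sqrt{C^2-\sigma^2}$ and $\bar w=\sqrt{\bar C^2-\sigma^2}$.

**Proposition 5 (Binary frontier over designs)** *In this family,*

$$I^*=\begin{cases}\frac12\log\{\sigma^2/(\sigma^2-\Delta^2)\},&\sigma^2\ge\Delta C,\\[2pt] \log\{(w+\bar w)/(2d)\},&w\bar w\ge D\bar C+\sigma^2,\\[2pt] \log\{C^2/(Dw+2\sigma\sqrt{L\Delta})\},&\text{otherwise}.\end{cases} \tag{10}$$

*Furthermore, $I^*=I_H$ if and only if $\sigma^2\ge\Delta C$.*

The first case is their full-adjustment regime. Throughout the rest of the family, an unequal coin is strictly better.

At their example $(h,\sigma,\delta,\Delta)=(0.30,0,0.05,0.10)$, optimizing adjustment raises the rate from 0.07146 to 0.07421. Stimulation probabilities of 0.630 and 0.370 in the two histories raise it to 0.09097. At margin 0.01 and evidence threshold 40, they report a fair-coin oracle cost of 497.8 trials. The optimal design stops after exactly 390. By (4), no procedure valid at level $1/40$ that answers with probability one can average fewer than 389.1.

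### 4.3 A finer observation has a bounded downside

In their population-history study, common-mean adjustment with a fine observation beats the coarse observation's optimum in 253 of 256 questions. Proposition 2 gives the worst case behind this comparison. If $H'$ is obtained from $H$ by a channel that does not use the responses, then

$$I_c(H)\ge\frac{1+\delta}{2+\delta}\,I_{H'}. \tag{11}$$

The constant is sharp, even when $H'$ is constant (Appendix A.4). Conversely, (6) shows that the fine common-mean rule always wins when $I_H/I_{H'}$ exceeds $(2+\delta)/(1+\delta)$.

## 5 Discussion

With the observation fixed and $\delta\ge0$, an exact mean predictor and one stake secure half of the attainable evidence rate. Modeling noise, adapting assignments, and changing the test can together recover only the other half. Larger savings must come from the measurement, the question, or further assumptions. The guarantee also applies to a calibrated predictor $g$ with finitely many outputs, because it is the exact common mean when the observation is $g(H)$ itself.

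The constants compare population rates and do not include the cost of fitting the mean. They assume i.i.d. trials, unknown history frequencies under the null, and no free screening of histories. The fair-coin constant concerns the unmodified common mean; truncating the predictor can remove the example that makes it sharp. For $\delta<0$, we have not determined the best guarantee among all rules based on conditional means. With fixed assignment probabilities, its ratio lies between 2 and $(2+\delta)/(1+\delta)$.

## AI USE STATEMENT

This paper, including its proofs, was written by a language model. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Appendix A proves all results. No simulations were run. Numerical values either evaluate displayed formulas or are quoted from Anonymous (2026).

## REFERENCES

S. Agrawal, S. Juneja, and P. Glynn. Optimal δ-correct best-arm selection for heavy-tailed distributions. *ALT*, 2020.

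Anonymous. Which neural responses can intervention data validate? Submission to ICLR 2027, 2026.

R. Bhatia and C. Davis. A better bound on the variance. *American Mathematical Monthly*, 107(4), 2000.

D. I. Cartwright and M. J. Field. A refinement of the arithmetic mean–geometric mean inequality. *Proceedings of the AMS*, 71(1), 1978.

H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30(3), 1959.

T. Cook, A. Mishler, and A. Ramdas. Semiparametric efficient inference in adaptive experiments. *CLeaR*, 2024.

R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

J. Hahn, K. Hirano, and D. Karlan. Adaptive experimental design using the propensity score. *Journal of Business & Economic Statistics*, 29(1), 2011.

J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.

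H. Kahn and A. W. Marshall. Methods of reducing sample size in Monte Carlo computations. *Journal of the Operations Research Society of America*, 1(5), 1953.

N. Karampatziakis, P. Mineiro, and A. Ramdas. Off-policy confidence sequences. *ICML*, 2021.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17(1), 2016.

J. Neyman. On the two different aspects of the representative method. *Journal of the Royal Statistical Society*, 97(4), 1934.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

Y. Russac, C. Katsimerou, D. Bohle, O. Cappé, A. Garivier, and W. M. Koolen. A/B/n testing with control in the presence of subpopulations. *NeurIPS*, 2021.

S. Shekhar, Z. Xu, Z. Lipton, P. Liang, and A. Ramdas. Risk-limiting financial audits via weighted sampling without replacement. *UAI*, 2023.

R. Wang. The certification exponent: Instance-optimal sequential certification of policy improvement from history dependent logs. arXiv:2610.24345, 2026.

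I. Waudby-Smith, L. Wu, A. Ramdas, N. Karampatziakis, and P. Mineiro. Anytime-valid off-policy inference for contextual bandits. *ACM/IMS Journal of Data Science*, 1(3), 2024.

Z. Xu, N. Karampatziakis, and P. Mineiro. Active, anytime-valid risk controlling prediction sets. *NeurIPS*, 2024.

## A Information bounds and sharp comparisons

The geometric mean is positively homogeneous and satisfies $\mathrm{GM}(X)\le\mathbb EX$, with equality only for constants. Applying this inequality to $X/(X+X')$ and $X'/(X+X')$ gives

$$\mathrm{GM}(X+X')\ge\mathrm{GM}(X)+\mathrm{GM}(X').$$

If the left side vanishes, so does the right. Thus $(\beta,\lambda)\mapsto\mathrm{GM}(\beta+\lambda Y)$ is concave. It is upper semicontinuous, being the decreasing limit of $\mathrm{GM}(\beta+\epsilon+\lambda Y)$. The maxima in (3) therefore exist.

Both objectives are at most zero at $\lambda=0$. With equal offsets, they are $\lambda\Delta+O(\lambda^2)$. Hence both rates and all maximizing stakes are positive.

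### A.1 One null law for every design

This subsection allows any number of arms. We use the following duality of Honda & Takemura (2010), after reflection and scaling. For a law $P'$ on $[0,b']$ and $0<y<\mathbb E_{P'}Y$,

$$\min_{Q'\text{ on }[0,b']:\ \mathbb E_{Q'}Y\le y}\mathrm{KL}(P'\|Q')=\max_{0\le t\le1}\mathbb E_{P'}\log(1-t+tY/y). \tag{12}$$

The minimum is attained by weak compactness and lower semicontinuity.

**Multipliers.** Give each cell its own stake $\lambda_{xj}\ge0$. Impose $\lambda_{xj}=\lambda$ and $\sum_j\beta_{xj}+\lambda d=1$, treating $\lambda$ as a free variable. For a block $z=(\beta_j,\lambda_j)_j\ge0$, write

$$\Phi_x(z)=\sum_j\mathrm{GM}(\beta_j+\lambda_jY_j\mid H=x).$$

The objective $\sum_x\pi_x\log\Phi_x$ is concave, the constraints are affine, and a feasible point has all coordinates positive. Lagrange multipliers therefore exist (Rockafellar, 1970, Theorem 28.2). Call them $n_{xj}$ and $q_x$, respectively.

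Boundedness of the Lagrangian in $\lambda$ gives $\sum_{x,j}n_{xj}=d\sum_xq_x$. Each optimal block $z_x^*$ maximizes

$$\pi_x\log\Phi_x(z)-\mathcal L_x(z),\qquad \mathcal L_x(z)=\sum_j(q_x\beta_j+n_{xj}\lambda_j),$$

over $z\ge0$. Rescaling $z_x^*$ shows that $\mathcal L_x(z_x^*)=\pi_x$. Summing over $x$ and using the constraints gives

$$\sum_xq_x=1,\qquad\sum_{x,j}n_{xj}=d.$$

Write $\Phi_x^*=\Phi_x(z_x^*)>0$. Superadditivity and optimality imply $\pi_x\log\{1+t\Phi_x(z)/\Phi_x^*\}\le t\mathcal L_x(z)$ for $t>0$. Let $t\downarrow0$ and take $z$ supported on one arm:

$$\frac{\pi_x}{\Phi_x^*}\,\mathrm{GM}(\beta+\lambda Y_j\mid H=x)\le q_x\beta+n_{xj}\lambda\qquad(\beta,\lambda\ge0). \tag{13}$$

Taking $(\beta,\lambda)=(1,0)$ shows that $q_x>0$ and $r_x:=\log(q_x\Phi_x^*/\pi_x)\ge0$. Taking $(0,1)$ shows that $y_{xj}:=n_{xj}/q_x\ge0$.

**The null.** Let $P_{xj}$ be the law of $Y_j$ given $H=x$. If its mean is at most $y_{xj}$, take $Q_{xj}=P_{xj}$. This covers $y_{xj}=0$, since letting $\lambda\to\infty$ in (13) then forces $Y_j=0$ almost surely.

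Otherwise, substitute $(\beta,\lambda)=(1-t,t/y_{xj})$ in (13) and apply (12). In either case we obtain $Q_{xj}$ with mean at most $y_{xj}$ and $\mathrm{KL}(P_{xj}\|Q_{xj})\le r_x$.

Let $Q$ have history probabilities $q_x$ and conditionally independent arms with these laws. It is null because $\mathbb E_Q\sum_jY_j\le\sum_{x,j}n_{xj}=d$. Under any assignment probabilities, one trial has divergence

$$\sum_x\pi_x\Big\{\log\frac{\pi_x}{q_x}+\sum_je_{xj}\mathrm{KL}(P_{xj}\|Q_{xj})\Big\}\le\sum_x\pi_x\log\Phi_x^*=I^*.$$

The procedure's own randomization is identical under both laws. By the chain rule, its data through time $N\wedge n$ have divergence at most $I^*\mathbb E_P(N\wedge n)$. Apply data processing to the event of answering by time $n$, and let $n\to\infty$. This proves (4).

**The oracle.** Take $e_{xj}=G_{xj}/\Phi_x^*$ at the maximizer. Every assigned cell has $G_{xj}>0$, so $\log f$ is integrable, bounded above, and has mean $I^*$. Wald's identity gives $I^*\mathbb E(N_\ell\wedge n)\le\ell+u^*$. Let $n\to\infty$.

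### A.2 Learning the design

Take two arms and $\epsilon_n=n^{-1/8}/4$. Let $\Theta_n$ contain the feasible triples $(\lambda,\beta,e)$ with every offset and assignment probability at least $\epsilon_n$. Before trial $n$, estimate $\pi$ and the cell laws empirically, using an arbitrary law for empty cells. Use a triple whose estimated $J$ is within $1/n$ of the maximum on $\Theta_n$. The choice depends only on completed trials, so (2) remains valid.

At trial $t$, cell $(x,j)$ has conditional probability at least $\pi_x\epsilon_t$. By the conditional Borel–Cantelli lemma, every cell count eventually exceeds a constant times $n^{7/8}$. Successive responses within a cell are i.i.d. The Dvoretzky–Kiefer–Wolfowitz inequality then bounds all distribution-function errors and history-frequency errors by $O(n^{-7/24})$ almost surely.

On $\Theta_n$, the function $y\mapsto\log(\beta_{xj}+\lambda y)$ has magnitude and total variation $O(\log n)$. The estimated objective therefore converges to $J$ uniformly on $\Theta_n$.

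The objective $J$ is jointly concave, because $(e,y)\mapsto e\log(y/e)$ is concave. Mix its maximizer with weight $2\epsilon_n$ on the point $\lambda=0$, $\beta=e=1/2$. This gives a point of $\Theta_n$ with value at least $(1-2\epsilon_n)I^*$. Hence the conditional mean of the $n$th log increment tends to $I^*$.

These increments are $O(\log n)$ in magnitude. The martingale strong law shows that log wealth divided by $n$ tends to $I^*$. This implies $N_\ell/\ell\to1/I^*$ almost surely.

### A.3 The shift inequality and the upper bounds

**Proof of Lemma 1.** Put $u=X-M$. Since $\mathbb Eu=0$, for $s>M$ we have

$$F(s):=-s\,\mathbb E\log(1+u/s)=\mathbb E\int_0^1\frac{tu^2}{s+tu}\,dt>0.$$

Cauchy–Schwarz gives

$$F(s)^2\le\left(\mathbb E\int_0^1tu^2\,dt\right)\left(\mathbb E\int_0^1\frac{tu^2}{(s+tu)^2}\,dt\right)=-\frac v2F'(s).$$

Thus $(1/F)'\ge2/v$. As $s\downarrow M$, monotone convergence gives $F(s)\uparrow M\Lambda$, where $\Lambda=\log\{M/\mathrm{GM}(X)\}\in(0,\infty]$. For $s\ge M+v/(2M)$, integration yields

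$$\frac1{F(s)}\ge\frac1{M\Lambda}+\frac1M.$$

Therefore

$$F(s)\le M\Big(1-\frac1{1+\Lambda}\Big)\le M(1-e^{-\Lambda})=M-\mathrm{GM}(X),$$

which includes the case $\Lambda=\infty$. ∎

**Comparison within one history.** Fix a feasible pair with $\lambda>0$, condition on $H=x$, and omit $x$. Let $m_j=\mathbb EY_j$. Let $X_j=\beta_j+\lambda Y_j$ have mean $M_j$ and variance $v_j$, and write $F_j$ for its function $F$ above. Put

$$M=M_0+M_1=1+\lambda(\tau-\delta),\qquad\Phi=G_0+G_1.$$

For $\theta>0$, set $\kappa=\lambda/(1+\theta)$ and $s=(\theta+M)/2$. On arm $j$, the common-mean score equals $2(Y_j-m_j)+\tau$. Hence

$$(1+\theta)f^c_\kappa=2(s+X_j-M_j).$$

Suppose that

$$2(s-M_j)\ge v_j/M_j\quad\text{for each arm with }v_j>0. \tag{14}$$

Lemma 1 gives $F_j(s)\le M_j-G_j$. When $v_j=0$, both sides are zero. Averaging over the fair coin,

$$\begin{aligned}\mathbb E\log f^c_\kappa&=\log\frac{\theta+M}{1+\theta}-\frac{\sum_jF_j(s)}{\theta+M}\\&\ge\log\frac{\theta+M}{1+\theta}-\frac{M-\Phi}{\theta+M}\ \ge\ \log\frac{\theta+\Phi}{1+\theta}\ \ge\ \frac{\log\Phi}{1+\theta}.\end{aligned} \tag{15}$$

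The last two steps use $\log y\le y-1$ and concavity of the logarithm. It remains to choose $\theta$ so that (14) holds and $\kappa$ is admissible. Every $\kappa\le1/(2+\delta)$ is admissible, since $|2c-1|\le1$.

**All designs.** Take $\theta=1-\lambda d+\lambda=1-\lambda\delta$. Then $0\le X_j\le\theta$, so

$$v_j/M_j\le\theta-M_j\le\theta+M_{1-j}-M_j=2(s-M_j).$$

Also $\kappa=\lambda/(2-\lambda\delta)\le1/(2+\delta)$, because $\lambda d\le1$. This proves (8). Averaging at the maximizer gives $I^*\le(2-\delta\lambda^*)I_c$.

**A fair coin.** Take a maximizer for $I_H$. Its objective is finite, so both $M_j$ are positive. We claim that $\beta_j\le M_{1-j}$.

Otherwise, move a small amount $\epsilon$ of offset from arm $j$ to the other arm. The first expected logarithm changes by at least $\log(1-\epsilon/\beta_j)$. By convexity of $y\mapsto\log(1+\epsilon/y)$, the second changes by at least $\log(1+\epsilon/M_{1-j})$. The sum is positive for small $\epsilon$, contradicting optimality.

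Now take $\theta=\lambda$. Since $v_j\le\lambda^2m_j(1-m_j)$ and $M_j\ge\lambda m_j$,

$$2(s-M_j)=\lambda(1-m_j)+M_{1-j}-\beta_j\ge\lambda(1-m_j)\ge v_j/M_j.$$

Again $\kappa=\lambda/(1+\lambda)\le1/(2+\delta)$. Combining (15) with $\Phi\ge2\sqrt{G_0G_1}$ gives $I_H\le(1+\lambda_H)I_c$. Both optimal stakes lie in $[0,1/d]$, which yields the upper bounds in (6).

### A.4 Laws that make the constants sharp

**A rare extreme history.** With probability $\eta$, let the history have $U(0)=U(1)=1$. In the other history, let

$$Y_0=Y_1=\frac{d+\Delta-\eta}{2(1-\eta)}.$$

For small $\eta$ and $\Delta$, this is a bounded law with margin $\Delta$. The rare history forces $\kappa\le1/(1+d)$, so $I_c\le\Delta/(1+d)$ by Jensen's inequality.

Fix $\lambda<1/d$, and use a fair coin with every offset equal to $(1-\lambda d)/2$. As $\eta\downarrow0$, the growth tends to $\log(1+\lambda\Delta)$. Letting $\lambda\uparrow1/d$ gives

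$$\liminf_{\eta\downarrow0}\frac{I_H}{I_c}\ge\frac{1+d}{\Delta}\log(1+\Delta/d).$$

The right side tends to $(2+\delta)/(1+\delta)$ as $\Delta\downarrow0$.

This competing factor ignores history, so it also proves sharpness in (11). For (11) itself, replace optimal offsets for $H'$ by their conditional means given $H$. Feasibility is preserved, and Jensen's inequality gives $I_{H'}\le I_H$. Now apply (6).

**One noisy arm.** Use a single history and $m=(d+\Delta)/2$. Let $Y_1\sim\mathrm{Bernoulli}(m)$ and $Y_0=m$, and put $v=m(1-m)$. As $\Delta\downarrow0$, $v$ stays bounded away from zero.

Changing the Bernoulli mean to $m-\Delta$ gives a null law. If the noisy arm has probability $e$, the divergence per trial is

$$e\,\mathrm{kl}(m,m-\Delta)=e\{\Delta^2/(2v)+O(\Delta^3)\}. \tag{16}$$

The expected log of a null-valid factor cannot exceed this divergence. Hence $I_c\le I_H\le\Delta^2/(4v)+O(\Delta^3)$.

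For $I^*$, take $\lambda=\Delta/v$, $\beta_0=0$, and $\beta_1=1-\lambda d$. Then $M_1=1+O(\lambda)$, and Taylor expansion gives $G_1=M_1-\lambda^2v/2+O(\lambda^3)$. Therefore

$$I^*\ge\log\{1+\lambda\Delta-\lambda^2v/2+O(\Delta^3)\}=\Delta^2/(2v)+O(\Delta^3).$$

The ratios $I^*/I_c$ and $I^*/I_H$ thus have lower limit at least two. Together with the first example, this proves (6).

Exchanging the noisy and constant arms preserves every conditional mean. A rule based on those means gives the noisy arm probability at most $1/2$ under one of the two laws. Equation (16) and the chain-rule argument of Appendix A.1 prove the last claim of Proposition 2.

### A.5 Linear contrasts

Appendix A.1 already covers $k$ arms. For the upper bound, set

$$B=1-\lambda d+\lambda b,\qquad\theta=(k-1)B,\qquad M=\sum_jM_j,\qquad s=(\theta+M)/k.$$

The stake $\kappa=\lambda/(1+\theta)$ satisfies $\kappa\{d+(k-1)b\}\le1$, so it is admissible. Its factor on arm $j$ equals $k(s+X_j-M_j)/(1+\theta)$. Since $0\le X_j\le B$ and $k\ge2$,

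$$2(s-M_j)\ge\frac{2(k-1)}k(B-M_j)\ge v_j/M_j.$$

Thus (15) holds with sums over all arms. The bound $B\le\max\{1,b/d\}$ gives the stated constant.

For sharpness, first use deterministic responses. In a history of probability $\eta$, let $Y_j=b$ on one arm with $|\omega_j|=b$, and let all other arms be zero. In the remaining history, take $Y_j$ proportional to $|\omega_j|$, with overall margin $\Delta$. Then $I_c\le\Delta/\{d+(k-1)b\}$. Equal offsets give $\liminf_{\eta\downarrow0}I^*\ge\log(1+\Delta/d)$. As $\Delta\downarrow0$, the ratio bound tends to $1+(k-1)b/d$.

Next use one history and $m=(d+\Delta)/\sum_j|\omega_j|$. Let $Y_1/|\omega_1|$ be $\mathrm{Bernoulli}(m)$, and let $Y_j=|\omega_j|m$ on the other arms. With $v=\operatorname{Var}Y_1$, lowering the mean of $Y_1$ by $\Delta$ gives $I_c\le\Delta^2/(2kv)+O(\Delta^3)$. Putting all offset on the noisy arm gives $I^*\ge\Delta^2/(2v)+O(\Delta^3)$, as before. The ratio has lower limit at least $k$.

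### A.6 The floor and the binary family

**Proof of Proposition 4.** We have $G_{x0}+G_{x1}\le1+\lambda(\tau(x)-\delta)$. For $\lambda>0$, equality holds exactly when both responses are constant in that history. Since $\lambda^*>0$, this proves the first inequality and its equality condition. Jensen's inequality and $\lambda\le1/d$ give the second. Equality there requires $\lambda=1/d$ and constant $\tau$, and these conditions suffice. ∎

**Proof of Proposition 5.** In either history, the two variables $Y_j$ have means $C/2$ and $\bar C/2$, with symmetric deviations $\pm\sigma/2$. Thus $G_j=\sqrt{M_j^2-\lambda^2\sigma^2/4}$. The two means $M_j$ sum to $1+\lambda\Delta$ and are bounded below by $\lambda C/2$ and $\lambda\bar C/2$. By concavity, it is optimal to make them as equal as possible. The maximal sum is

$$\Phi(\lambda)=\begin{cases}\sqrt{(1+\lambda\Delta)^2-\lambda^2\sigma^2},&0\le\lambda\le1/L,\\[2pt] \lambda w/2+\sqrt{(1-\lambda D/2)^2-\lambda^2\sigma^2/4},&1/L\le\lambda\le1/d.\end{cases}$$

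This function is concave and differentiable, with

$$\Phi'(1/L)=\frac{\Delta C-\sigma^2}{w},\qquad\Phi'(1/d)=\frac12\left(w-\frac{D\bar C+\sigma^2}{\bar w}\right).$$

If the first derivative is nonpositive, the maximizer is $\lambda=\Delta/(\sigma^2-\Delta^2)$. If the second is nonnegative, it is $1/d$. These give the first two cases of (10).

Otherwise, the maximizer lies inside the second interval. Write $(1-\lambda D/2,\lambda\sigma/2)=G(\cosh t,\sinh t)$ with $G>0$. Stationarity says $w=D\cosh t+\sigma\sinh t$, and substitution gives $\Phi=\cosh t$.

Put $\psi=D\sinh t+\sigma\cosh t=\sigma/G\ge0$. The identity $w^2-\psi^2=D^2-\sigma^2$ gives $\psi=2\sqrt{L\Delta}$. Direct expansion gives

$$(Dw+\sigma\psi)\cosh t=w^2+\sigma^2=C^2,$$

which proves the third case.

Finally, $I_H=I^*$ exactly when some maximizer for $I^*$ has $G_0=G_1$ in both histories. Equal geometric means require $\lambda\le1/L$, and such a maximizer exists exactly when $\Phi'(1/L)\le0$. This is the condition $\sigma^2\ge\Delta C$. ∎
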